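# The Price of Disagreeing Attackers: Minimax Bounds for Label-Bias Poisoning in Peer-to-Peer Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study peer-to-peer linear regression with one-hot features and Gaussian noise. Each client observes some of the coordinates, and any number of clients have a constant bias added to their labels. The analysis of SureFED assumes, as no loss of generality, that all attackers use the same bias. We show that this assumption can change the optimal error exponentially.

Consider a client that trusts only its own data and estimates one coordinate, at effective resistance $R$ from it in the client–coordinate graph. In units of $\sigma^2/t$, the minimax squared error under arbitrary biases is known to be $R$. If the biases take at most $q$ unknown values, we prove that it is at most $C^q\log(2+R)$ on every network. We also construct networks on which it is at least $c\,4^q\log(1+R/4^q)$. Thus, in the worst case over networks, $\Theta(\log R)$ distinct biases are necessary and sufficient to do as much harm as arbitrary ones, up to a constant. Such networks must be very large. On a chain of length $d$, the error has order $q^4\log d$ whenever $q\le d^{1/4-\gamma}$ for a fixed $\gamma>0$. The lower bounds hold for every protocol, and they persist in enlarged instances that satisfy all three assumptions of SureFED.

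## 1. Introduction

In peer-to-peer federated learning, a client often has data on only part of the model. It must learn the rest from peers whose data may be poisoned. Heydaribeni et al. [1] proposed SureFED, in which each client judges its peers against its own clean data. For linear regression, they state that benign clients have mean square error proportional to $1/t$ after $t$ rounds, however many clients have a bias added to their labels. In their analysis all attackers share one bias, and that bias stays fixed as $t$ grows. We ask how small the constant in front of $1/t$ can be made by any protocol, uniformly over the attack, and what happens when the attackers do not agree.

Earlier work bearing on this question falls into three groups.

1. **Defenses against poisoning.** FLTrust [2] and SureFED [1] screen updates against trusted data. Peng et al. [3] compare aggregation rules under label poisoning. These works analyze particular rules or classes of rules.
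2. **Estimation with unrestricted offsets.** If every node has its own unknown offset, the variance of least squares is an effective resistance. This is known from sensor networks [4] and fixed-effect regression [5].
3. **Estimation with structured offsets.** Grouped fixed effects [6] and homogeneity pursuit [7] recover groups of equal parameters when the groups are separated. In group synchronization [8], the possible values are known. Cai and Low [9] treat linear functionals over unions of convex sets. Collier, Comminges and Tsybakov [10] show that estimating the sum of an $s$-sparse vector in $\mathbb R^d$ has minimax risk of order $s^2\log(1+d/s^2)$.

An attacker need not keep its biases separated or known, and their increments along a path need not be sparse. Moreover, the vectors with $q$ distinct entries form a union of exponentially many subspaces. The best earlier uniform upper bound that we know for our problem is the resistance $R$. The best earlier lower bound is $q^2\log(1+d/q^2)$ on a chain, which follows from [10] by allowing $q-1$ jumps.

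This paper improves both. Here $q$ counts the distinct biases, including zero, so the attack in [1] has $q=2$. Errors are in units of $\sigma^2/t$, in the one-hot model of Section 3. Our contributions are the following.

- **One shared bias.** A tuning-free, polynomial-time estimator has error $O(\log(1+R))$ on every network. For every $R$, this is optimal on some network.
- **Several biases.** An estimator that does not know $q$ has error at most $C^q\log(2+R)$ on every network. Both the logarithm and the exponential growth in $q$ are necessary.
- **Chains.** At distance $d$, the error is $O(q^4\log(1+d))$. On a chain it is $\Omega(q^4\log(1+d/q^4))$, so the correct power of $q$ is four.
- **The assumptions of SureFED.** The lower bounds persist under its Sufficiency, Relaxed Connectivity and Joint Learning assumptions. Even with one shared bias, no protocol can guarantee error $o(\log N)$ on all such networks of $N$ clients.

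## 2. Background

### 2.1 Electrical Flows

Give every edge of a finite connected graph unit resistance. The unit electrical flow $f$ from a source to a sink runs from higher to lower potential, so none of it enters the source or leaves the sink. Its energy $\sum f^2$ is the effective resistance, which is at most the graph distance.

### 2.2 Testing Two Mixtures

We use the following standard facts [11, Chapter 2]. Suppose that a real parameter is constant under each of two priors, and that the two constants differ by $\Delta$. If $P$ and $P'$ are the resulting laws of the data, every estimator has worst-case squared error at least

$$\Delta^2\,(1-\mathrm{TV}(P,P'))/8. \tag{1}$$

Also $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{TV}\le H$. The squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products.

Finally, take $v$ independent standard normals and add $\varepsilon$ to a uniformly random one. Relative to pure noise, the resulting law has

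$$1+\chi^2=1+(e^{\varepsilon^2}-1)/v. \tag{2}$$

The quantity $1+\chi^2$ is multiplicative over products. Throughout, $c$ and $C$ denote positive absolute constants.

## 3. Problem Statement

### 3.1 System Model

There are $N$ clients and a parameter $\theta\in\mathbb R^K$. Client $j$ observes the coordinates in a known set $\mathcal K^j$. In each round it receives, for each $k\in\mathcal K^j$, one sample with feature $x=e_k$ and label

$$y=\langle\theta,x\rangle+b_j+\eta .$$

Here $b_j$ is the attacker's bias, and the noises $\eta\sim N(0,\sigma^2)$ are independent. After $t$ rounds the sample means are sufficient. Measuring everything in units of $\sigma/\sqrt t$, we write them as

$$X_{jk}=\theta_k+b_j+Z_{jk},\qquad Z_{jk}\ \text{independent }N(0,1). \tag{3}$$

The *overlap graph* $G$ is the bipartite graph that joins client $j$ to the coordinates in $\mathcal K^j$. We assume that it is connected. A client $o$ wants to estimate one coordinate $k^*$. Let $R$ and $d$ be the effective resistance and the distance between $o$ and $k^*$.

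The relevant property of one-hot features is that they sum to one, so a bias cannot be removed by fitting a local intercept. Our upper bounds extend to all fixed designs whose features sum to one and whose local Gram matrices are at least $tI$. In that case local least squares is unbiased for $(\theta_k+b_j)_{k\in\mathcal K^j}$, and adding independent Gaussian noise yields (3).

### 3.2 Threat Model

A client is benign if $b_j=0$ and compromised otherwise. Client $o$ knows only that $b_o=0$. For $q\ge2$, let $\mathcal B_q$ be the set of vectors $b$ with $b_o=0$ and at most $q$ distinct entries. The values, their sizes and the number of compromised clients are unrestricted.

As in the label-flipping analysis of [1], only data are poisoned, and all clients follow the protocol. On a fixed strongly connected communication graph, the sample means can therefore be relayed to $o$ with bounded delay. We give $o$ all of them and define

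$$M_q(G)=\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^K,\ b\in\mathcal B_q}\mathbb E(\hat\theta-\theta_{k^*})^2 .$$

In the original units the minimax error is $M_q(G)\,\sigma^2/t$. A lower bound on it applies to every peer-to-peer protocol. For unrestricted biases, least squares is minimax and $M_\infty(G)=R$ (see [4] for the variance formula).

## 4. Estimating the Bias along a Flow

Both of our estimators start from the unit electrical flow from $o$ to $k^*$. Let $\nu_j$ be the flow from client $j$ into $k^*$. These numbers are nonnegative and sum to one. Put

$$\bar X=\sum_j\nu_jX_{jk^*},\qquad \bar b=\sum_j\nu_jb_j .$$

Then $\bar X$ has mean $\theta_{k^*}+\bar b$ and variance at most $\min(1,R)$. It remains to estimate $\bar b$.

A *comparison* is a triple $e=(j,k,j')$ with $k\ne k^*$ and positive flow both from $j$ to $k$ and from $k$ to $j'$. Its weight and its observation are

$$w_e=\frac{f(j\to k)\,f(k\to j')}{\text{total flow through }k},\qquad Y_e=X_{j'k}-X_{jk}.$$

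Thus $Y_e$ is distributed as $b_{j'}-b_j+\xi$. From now on, $\xi$ denotes an $N(0,2)$ variable.

**(1) One shared bias.** Least squares estimates $\bar b$ by $\sum_ew_eY_e$. We split this sum by magnitude and clip each layer.

> **Algorithm 1.** For $\tau>0$, compute $T(\tau)=\sum_ew_e\,\mathrm{sign}(Y_e)\mathbf 1(|Y_e|>\tau)$. Output
> $$\hat\theta=\bar X-\int_0^\infty\max\{-1,\min\{1,T(\tau)\}\}\,d\tau .$$

Since $T$ is a step function, this requires one Laplacian solve and one sort.

**(2) Several biases.** We fit the weighted distribution of the comparisons, without deciding which client has which bias. A *profile* $\pi$ of size $|\pi|=q$ consists of real numbers $x_1=0,x_2,\dots,x_q$, a probability vector $(p_s)$, and weights $\mu_{rs}\ge0$. They must satisfy

$$\sum_{r,s}\mu_{rs}=\sum_ew_e,\qquad \sum_r(\mu_{rs}-\mu_{sr})=p_s-\mathbf 1(s=1)\quad\text{for all }s. \tag{4}$$

Here $\mu_{rs}$ represents the flow from clients with bias $x_r$ to clients with bias $x_s$. Define $\bar b(\pi)=\sum_sp_sx_s$ and

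$$F(y)=\sum_ew_e\mathbf 1(Y_e\le y),\qquad F_\pi(y)=\sum_{r,s}\mu_{rs}\,\mathbb P(x_s-x_r+\xi\le y).$$

Let $\rho=\sqrt{\log(2+R)}$ and $\lambda=e^{-\rho^2/2}$. Set $\omega_\pi(y)=\lambda$ if $y$ is within $2\rho$ of some difference $x_s-x_r$, and $\omega_\pi(y)=1$ otherwise. With the constant $C_1$ of Lemma A.2, put

$$S(\pi)=\int\omega_\pi|F-F_\pi|\,dy,\qquad \mathrm{pen}(q)=C_1\,128^{2q}(4q^2+\rho).$$

> **Algorithm 2.** Among profiles of all sizes, choose $\hat\pi$ that minimizes $3S(\pi)+2\,\mathrm{pen}(|\pi|)$ to within $1$. Output $\hat\theta=\bar X-\bar b(\hat\pi)$.

This is a penalized minimum-distance estimator [12] whose distance depends on the candidate. For each size, $S$ is continuous in the profile, so $\hat\pi$ can be chosen measurably. We make no claim about its running time.

## 5. Robustness Analysis and Lower Bounds

All proofs are in the Appendix. We begin with the attack considered in [1].

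**Theorem 5.1 (One Shared Bias).** *On every overlap graph and for every $b\in\mathcal B_2$, Algorithm 1 has mean square error at most $C\log(1+R)$.*

With two values, every odd function of the bias differences telescopes along the flow. This fails with three values. To replace it, we place the true and fitted biases close to a common coarse lattice. We then round to that lattice in a way that is exactly unbiased.

**Theorem 5.2 (Several Biases, Upper Bound).** *On every overlap graph, for every $q\ge2$ and every $b\in\mathcal B_q$, Algorithm 2 has mean square error at most $C^q\log(2+R)$. Hence*
$$M_q(G)\le\min\{R,\ C^q\log(2+R)\}.$$

The factor $C^q$ comes from Dirichlet's approximation argument, used as in the rectification principles of additive number theory [13]. The next theorem shows that an exponential factor cannot be avoided.

**Theorem 5.3 (Several Biases, Lower Bound).** *For every $q\ge2$ and $R>0$, there is an overlap graph with resistance at most $R$ and*
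$$M_q(G)\ge c\,4^q\log(1+R/4^q).$$

The attack uses a multiple of the set $\{0,1,2,4,\dots,2^{q-2}\}$, a standard example of additive rigidity [14]. Two walks on this set can have the same steps, apart from their order and some unit steps, and still end $2^{q-2}$ apart. A bundle of long parallel chains hides the order of the steps.

For fixed $q$, the worst-case error at resistance $R\ge2$ is therefore $\Theta(\log R)$. It is $o(R)$ if $q$ is at most a sufficiently small multiple of $\log R$. It is $\Theta(R)$ once $q\ge\frac12\log_2R$.

At moderate distances, the dependence on $q$ is polynomial.

**Theorem 5.4 (Fourth-Power Law).** *For every $q\ge2$, every overlap graph satisfies*
$$M_q(G)\le\min\{d,\ Cq^4\log(1+d)\}.$$
*If $G$ is a path from $o$ to $k^*$, then*
$$M_q(G)\ge c\,q^4\log(1+d/q^4).$$

On a path, these bounds match for $q\ge d^{1/4}$. They also match for $q\le d^{1/4-\gamma}$, with constants depending on $\gamma>0$. In between they differ by at most a logarithm. The upper bound further shows that error of order $4^q$ requires $\log(1+d)\ge c\,4^q/q^4$. The large size of the networks in Theorem 5.3 is thus necessary.

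SureFED makes three assumptions:

- *Sufficiency:* every coordinate has a benign observer.
- *Relaxed Connectivity:* the benign clients are connected over time in the communication graph.
- *Joint Learning:* a benign client and a compromised client that communicate share a coordinate.

**Theorem 5.5 (Lower Bounds under the Assumptions of SureFED).** *The instances in Theorems 5.3 and 5.4 can be enlarged so that their lower bounds hold, with a smaller $c$, over attacks satisfying all three assumptions. The enlargement adds clients that observe one original coordinate. It also adds a coordinate $0$ that all clients observe through features $e_k+e_0$. The values of $R$ and $d$, computed without coordinate $0$, are unchanged.*

*The bounds also hold if each client draws one feature per round, independently and uniformly from its list. For $q=2$ and every $N\ge2$, there is such an instance with at most $N$ clients and minimax error at least $c\,\sigma^2\log N/t$.*

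The last bound is tight for connected overlap graphs, by Theorem 5.1 and $R\le2N$. The attacks use biases proportional to $t^{-1/2}$. They limit guarantees that are uniform in the bias, and they do not contradict a $1/t$ rate for a fixed bias on a fixed network.

## 6. Conclusion

In the one-hot model, agreement among the attackers is a substantial restriction. It lowers the worst-case optimal error from $R\sigma^2/t$ to order $\log(1+R)\,\sigma^2/t$. Any fixed number of biases preserves the logarithm. This benefit disappears at $\Theta(\log R)$ biases on the worst networks, and at about $R^{1/4}$ biases on a chain. We have not determined the base of the exponential in $q$, the exact rate on a chain just below $q=d^{1/4}$, or the minimax error of each individual graph.

## Appendix

### A. Proofs of the Upper Bounds

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Since $\mathbb P(\xi>u)\le e^{-u^2/4}$ for $u\ge0$,

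$$\mathrm{Var}\,\mathbf 1(\delta+\xi\le y)\le e^{-(y-\delta)^2/4}. \tag{5}$$

**Lemma A.1.**

*(a) If $z\in\mathbb R^N$ and $z_o=0$, then $\sum_{e=(j,k,j')}w_e(z_{j'}-z_j)=\sum_j\nu_jz_j$.*

*(b) For every function $g$, $\mathrm{Var}\sum_ew_eg(Y_e)\le R\max_e\mathrm{Var}\,g(Y_e)$.*

*Proof.* Take an edge of $G$ that is not incident to $k^*$. The weights of the comparisons using it add up to the flow on it. By flow conservation, the coefficient of $z_j$ on the left of (a) is therefore $\nu_j-\mathbf 1(j=o)$.

For (b), two comparisons are independent unless they share an edge. Each covariance is at most the largest variance. The sum of $w_ew_{e'}$ over ordered pairs that share an edge is at most $\sum f^2=R$. ∎

**Proof of Theorem 5.1.** Let the biases lie in $\{0,\beta\}$. Put $g_\tau(y)=\mathrm{sign}(y)\mathbf 1(|y|>\tau)$ and $\bar g_\tau(\delta)=\mathbb Eg_\tau(\delta+\xi)$.

Since $\bar g_\tau$ is odd and there are only two values,
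$$\bar g_\tau(b_{j'}-b_j)=\bar g_\tau(b_{j'})-\bar g_\tau(b_j).$$
Lemma A.1(a) gives $\mathbb ET(\tau)=\sum_j\nu_j\bar g_\tau(b_j)\in[-1,1]$. Since $\int_0^\infty g_\tau(y)\,d\tau=y$, we also have $\int_0^\infty\mathbb ET(\tau)\,d\tau=\bar b$.

Let $u(\tau)$ be the distance from $\tau$ to $\{0,|\beta|\}$. By (5) and Lemma A.1(b), the standard deviation of $T(\tau)$ is at most $2\sqrt R\,e^{-u(\tau)^2/8}$. Clipping does not increase the distance to $\mathbb ET(\tau)$, and it makes that distance at most $2$. By Minkowski's inequality, the integral in Algorithm 1 estimates $\bar b$ with $L^2$ error at most

$$6\int_0^\infty\min\{1,\sqrt R\,e^{-u^2/8}\}\,du .$$

For $R\le1$ this equals $6\sqrt{2\pi R}$. For $R>1$, splitting the integral at $2\sqrt{\log R}$ bounds it by $12\sqrt{\log R}+6\sqrt{2\pi}$. Together with $\mathrm{Var}\,\bar X\le\min(1,R)$, this proves the theorem. ∎

**Proof of Theorem 5.2.** We first construct the unbiased rounding function.

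**Lemma A.2.** *There is an absolute constant $C_1$ with the following property. Let $A\subset\mathbb R$ contain $0$ and have at most $a$ elements. Let $\rho\ge0$ and $\lambda=e^{-\rho^2/2}$. Then there are $\psi:A\to\mathbb R$ and a Lipschitz function $\varphi:\mathbb R\to\mathbb R$ such that:*

1. *$\psi(0)=0$ and $|\psi(x)-x|\le C_1128^a(a^2+\rho)$ for $x\in A$.*
2. *$\mathbb E\varphi(x-x'+\xi)=\psi(x)-\psi(x')$ for all $x,x'\in A$.*
3. *Almost everywhere, $|\varphi'|\le3$, and $|\varphi'|\le\lambda$ within distance $2\rho$ of $A-A$.*

*Proof.* **A common lattice.** Put $P_0=C_1(a^2+\rho)$ and $Q=128^a$. Consider the $Q+1$ points
$$\big(nx/(QP_0)\bmod 1\big)_{x\in A},\qquad n=0,\dots,Q.$$
Partition the unit cube into cubes of side $1/128$. Two of the points lie in the same small cube. Let $n\in[1,Q]$ be the difference of their indices, and set $P=QP_0/n\in[P_0,QP_0]$.

Every $x\in A$ is then within $P/128$ of a multiple of $P$. Call that multiple $\psi(x)$. Property 1 follows. Moreover,

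$$x-x'=\psi(x)-\psi(x')+u\quad\text{with }|u|\le P/64 .$$

Let $u_1,\dots,u_m$ be the distinct remainders $u$, so that $m\le a^2$.

**A staircase.** Let $\varphi_0$ be the continuous function that equals $nP$ on $[nP-P/4,\,nP+P/4]$ for each integer $n$, and has slope $2$ elsewhere. Then
$$\varphi_0(y+P)=\varphi_0(y)+P,\qquad|\varphi_0(y)|\le2(|y|-P/4)_+.$$
The function

$$h(u)=\mathbb E\varphi_0(u+\xi)=(4\pi)^{-1/2}\int\varphi_0(y)e^{-(y-u)^2/4}\,dy$$

extends to an entire function. For complex $u$ with $|u|\le P/16$,

$$|h(u)|\le e^{P^2/1024}\cdot2\,\mathbb E(|\xi|-3P/16)_+\le8e^{-P^2/128}=:\alpha .$$

**Removing the remaining bias.** Set $\tilde h(z)=h\big(\frac P{2\pi}\arcsin z\big)$, which is analytic for $|z|<1$. For $|z|\le1/3$ we have $|\arcsin z|\le\arcsin(1/3)<\pi/8$, and hence $|\tilde h(z)|\le\alpha$.

The points $z_r=\sin(2\pi u_r/P)$ are distinct and satisfy $|z_r|\le1/9$. Interpolate $\tilde h$ at them by Newton's formula:

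$$p(z)=\sum_{r=0}^{m-1}\tilde h[z_1,\dots,z_{r+1}]\prod_{s\le r}(z-z_s).$$

Cauchy's formula on the circle $|z|=1/3$ bounds the divided differences:
$$|\tilde h[z_1,\dots,z_{r+1}]|\le\tfrac\alpha3(9/2)^{r+1}.$$
After substituting $z=\sin(2\pi y/P)$, each factor $z-z_s$ has Fourier coefficients of total modulus at most $10/9$. Therefore, with $\kappa_l=2\pi l/P$,

$$p(\sin(2\pi y/P))=\sum_{|l|<m}c_le^{i\kappa_ly},\qquad\sum_l|c_l|\le\tfrac32\alpha\sum_{r<m}5^r\le\alpha5^m .$$

Define the real, $P$-periodic function
$$\varphi_1(y)=\sum_lc_le^{\kappa_l^2}e^{i\kappa_ly}.$$
Since $\mathbb Ee^{i\kappa\xi}=e^{-\kappa^2}$, we have $\mathbb E\varphi_1(u_r+\xi)=p(z_r)=h(u_r)$. Thus $\varphi=\varphi_0-\varphi_1$ has property 2.

For $C_1$ large enough, all $|\kappa_l|\le1$, and
$$|\varphi_1'|\le8e\,5^{a^2}e^{-P^2/128}\le\lambda,\qquad P/64+2\rho<P/4 .$$
The last inequality makes $\varphi_0$ flat within $2\rho$ of $A-A$. This gives property 3. ∎

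We return to the theorem. The true biases define a profile $\pi$ of size at most $q$. Its values $x_s$ are the distinct biases. The weight $\mu_{rs}$ is the total weight of the comparisons from bias $x_r$ to bias $x_s$, and $p_s=\sum_{j:b_j=x_s}\nu_j$. Flow conservation gives (4). Also $\bar b(\pi)=\bar b$ and $\mathbb EF=F_\pi$.

Let $D$ be the set of differences of the true biases, so that $|D|\le q^2$. By (5), Lemma A.1(b) and Minkowski's inequality,

$$
\begin{aligned}
\|S(\pi)\|_2&\le\sqrt R\int\omega_\pi(y)\,e^{-\mathrm{dist}(y,D)^2/8}\,dy\\
&\le\sqrt R\,q^2\Big(\lambda\sqrt{8\pi}+2\int_{2\rho}^\infty e^{-u^2/8}du\Big)\le11q^2 .
\end{aligned}\tag{6}
$$

The last step uses $e^{-(2\rho)^2/8}=\lambda$ and $\lambda\sqrt R\le1$.

Now fix the data. Apply Lemma A.2 to the union of the values of $\pi$ and $\hat\pi$, with $a=2\max(|\pi|,|\hat\pi|)$. Then $|\varphi'|\le3\min(\omega_\pi,\omega_{\hat\pi})$, and $\psi$ moves each value by at most $\mathrm{pen}(|\pi|)+\mathrm{pen}(|\hat\pi|)$.

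Let $\pi'$ be either profile, with entries $(x,p,\mu)$. Property 2 and (4) give

$$\int\varphi\,dF_{\pi'}=\sum_{r,s}\mu_{rs}\big(\psi(x_s)-\psi(x_r)\big)=\sum_sp_s\psi(x_s).$$

The measures $dF$ and $dF_{\pi'}$ have equal mass and finite first moments. Integration by parts therefore yields

$$\Big|\int\varphi\,dF-\sum_sp_s\psi(x_s)\Big|=\Big|\int\varphi'\,(F-F_{\pi'})\,dy\Big|\le3S(\pi').$$

These relations are deterministic, so it does not matter that $\varphi$ depends on the data. Comparing the two profiles, and then using the definition of $\hat\pi$, we obtain

$$
\begin{aligned}
|\bar b(\hat\pi)-\bar b|&\le3S(\pi)+2\,\mathrm{pen}(|\pi|)+3S(\hat\pi)+2\,\mathrm{pen}(|\hat\pi|)\\
&\le6S(\pi)+4\,\mathrm{pen}(q)+1 .
\end{aligned}
$$

By (6) and $\mathrm{Var}\,\bar X\le1$, the mean square error is at most $C^q\log(2+R)$. The bound $M_q\le R$ is attained by least squares. ∎

### B. Proofs of the Lower Bounds and the Fourth-Power Law

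**Bundles.** The graph $G(m,\ell)$ consists of $m$ chains

$$o=j_0,\ k_1,\ j_1,\ \dots,\ k_\ell,\ j_\ell,\ k^*,$$

which are disjoint except at their ends. Its distance is $2\ell+1$ and its resistance is $(2\ell+1)/m$.

Suppose that the last clients of all chains have the same bias $\Delta$. We then choose

$$\theta_{k_i}=-b_{j_{i-1}},\qquad\theta_{k^*}=-\Delta. \tag{7}$$

With this choice all observations are pure noise, except, on each chain,

$$X_i:=X_{j_ik_i}=b_{j_i}-b_{j_{i-1}}+Z_i,\qquad i=1,\dots,\ell .$$

To specify a prior, it suffices to specify the bias increments at these $\ell$ *sites*.

**Proof of Theorem 5.3.** Put $s=2^{q-2}$, and define $\varepsilon>0$ by
$$e^{\varepsilon^2}-1=R/(32s^2).$$

**Two walks.** Both walks start at $0$ and stay in the $q$-element set $\{0,1,2,4,\dots,s\}$. For each $r=0,\dots,q-3$:

- the walk $W$ makes $s/2^{r+1}$ trips $0\to2^{r+1}\to0$;
- the walk $W'$ makes $s/2^{r+1}$ trips $0\to2^r\to2^{r+1}\to0$.

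At the end, $W'$ also steps from $0$ to $s$. Write $[x]$ for one step of size $x$. The step counts of $W'$ minus those of $W$ are

$$[s]+\sum_{r=0}^{q-3}\frac s{2^{r+1}}\big(2[2^r]-[2^{r+1}]\big)=s\,[1]. \tag{8}$$

Multiply both walks by $\varepsilon$. They end at $0$ and $s\varepsilon$, respectively. Let $J$ bound the number of steps in each.

**Placing the steps.** Let $n$ be large, $v=\lfloor\sqrt n\rfloor$ and $\ell=n+Jv$. On a chain, place step $r$ of the walk, whose size we denote by $\delta_r$, at site

$$I_r=U+(r-1)v+V_r .$$

Here $U$ is uniform on $\{0,\dots,n-1\}$, each $V_r$ is uniform on $\{1,\dots,v\}$, and all are independent. The increments at all other sites are zero.

The sites $I_r$ are strictly increasing and have two further properties:

- $\mathbb P(I_r=i)\le1/n$, with equality for $Jv\le i\le n$.
- $\mathbb P(I_r=i,\ I_{r'}=i')\le1/(nv)$ for $r\ne r'$.

**One chain.** Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of the chain's data under $W$ and $W'$, relative to pure noise. Below, norms and probabilities involving the data refer to pure noise. We let $n\to\infty$ with $q$ and $R$ fixed, and implied constants may depend on both.

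The function $h_\delta(x)=e^{\delta x-\delta^2/2}-1$ has mean zero and squared norm $e^{\delta^2}-1$. Expanding the product gives

$$\Lambda=\mathbb E_I\prod_r\big(1+h_{\delta_r}(X_{I_r})\big)=1+\Lambda_1+\Lambda_{\ge2},$$

where

$$\Lambda_1=\sum_i\sum_r\mathbb P(I_r=i)\,h_{\delta_r}(X_i),\qquad\Lambda_{\ge2}=\sum_{|E|\ge2}\mathbb E_I\prod_{r\in E}h_{\delta_r}(X_{I_r}).$$

In the last sum, $E$ ranges over sets of steps. Products over different sets of sites are orthogonal, and the sites are ordered. So if $\tilde I$ is an independent copy of $I$, the term indexed by $E$ has squared norm

$$\mathbb P(I_r=\tilde I_r\text{ for all }r\in E)\prod_{r\in E}(e^{\delta_r^2}-1)=O(1/(nv)).$$

Hence $\|\Lambda_{\ge2}\|_2^2=o(1/n)$. The same holds for $\Lambda'_{\ge2}$.

By (8), each site with $Jv\le i\le n$ contributes exactly $(s/n)h_\varepsilon(X_i)$ to $\Lambda_1'-\Lambda_1$. The remaining $O(v)$ sites contribute $O(v/n^2)$ to its squared norm. Therefore

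$$\|\Lambda'-\Lambda\|_2^2\le\frac{s^2(e^{\varepsilon^2}-1)+o(1)}n=\frac{R/32+o(1)}n .$$

The variable $\Lambda_1$ is a sum of $O(n)$ independent centered terms, each with $L^4$ norm $O(1/n)$. Thus $\mathbb E\Lambda_1^4=O(n^{-2})$. Markov's inequality, applied to $\Lambda_1$ and to $\Lambda_{\ge2}$, gives $\mathbb P(\Lambda<1/2)=o(1/n)$.

The quantity $(\sqrt{\Lambda'}-\sqrt\Lambda)^2$ is at most $2(\Lambda'-\Lambda)^2$ when $\Lambda\ge1/2$, and it is always at most $|\Lambda'-\Lambda|$. By Cauchy–Schwarz, the squared Hellinger distance for one chain is at most

$$2\|\Lambda'-\Lambda\|_2^2+\|\Lambda'-\Lambda\|_2\,\mathbb P(\Lambda<1/2)^{1/2}\le\frac{R/16+o(1)}n .$$

**The bundle.** Take $m=\lceil(2\ell+1)/R\rceil=(2+o(1))n/R$, so that the resistance is at most $R$. The first prior places $W$ independently on every chain. The second does the same with $W'$.

The total squared Hellinger distance is at most $1/8+o(1)$, so $\mathrm{TV}\le1/2$ for large $n$. The two values of $\theta_{k^*}$ differ by $s\varepsilon$. By (1),

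$$M_q(G)\ge\frac{s^2}{16}\log\Big(1+\frac R{32s^2}\Big)\ge\frac{4^q}{512}\log\Big(1+\frac R{4^q}\Big).\qquad∎$$

**Proof of Theorem 5.4.** Write $d=2\ell+1$.

**Upper bound.** We have $M_q\le R\le d$, which also settles the case $\ell=0$. For $\ell\ge1$, take a shortest path from $o$ to $k^*$, labeled as above. Along it,

$$Y_i=X_{j_ik_i}-X_{j_{i-1}k_i}=b_{j_i}-b_{j_{i-1}}+\xi_i,\qquad\xi_i\sim N(0,2).$$

Put $\zeta=\max_i|\xi_i|$. Among sequences $\hat b_0=0,\hat b_1,\dots,\hat b_\ell$ with at most $q$ values, choose one that minimizes $\max_i|Y_i-\hat b_i+\hat b_{i-1}|$. A minimizer exists because these sequences form a finite union of subspaces. The minimum is at most $\zeta$.

The sequence $\hat b_i-b_{j_i}$ starts at zero, has steps of size at most $2\zeta$, and takes at most $q^2$ values. Erasing its loops leaves fewer than $q^2$ steps, so
$$|\hat b_\ell-b_{j_\ell}|\le2q^2\zeta .$$
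Since $\mathbb E\zeta^2\le C\log(1+\ell)$, the estimator $X_{j_\ell k^*}-\hat b_\ell$ has the claimed error.

**Lower bound.** Here $G=G(1,\ell)$. The target is observed only once, so $M_q\ge1$. This settles $\ell\le1$. For $\ell\ge2$, put

$$a=\min\{q-1,\lfloor\sqrt{\ell/2}\rfloor\},\qquad v=\lfloor\ell/(2a^2)\rfloor\ge\ell/(4a^2),\qquad e^{\varepsilon^2}-1=v/(2a^2).$$

Divide the first $a^2v+a\le\ell$ sites into $a$ stages. Each stage has $a$ blocks of $v$ sites, followed by one closing site.

- Under the first prior, the increment is $a\varepsilon$ at every closing site and zero elsewhere. The biases lie in $\{0,a\varepsilon,\dots,a^2\varepsilon\}$ and end at $a^2\varepsilon$.
- Under the second prior, each block also has an increment $-\varepsilon$ at an independent, uniformly random site. The biases lie in $\{0,-\varepsilon,\dots,-a\varepsilon\}$ and return to zero after every stage.

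Both priors use at most $a+1\le q$ values. By (2), the second law has, relative to the first,
$$1+\chi^2=\big(1+1/(2a^2)\big)^{a^2}<2 .$$
Thus $\mathrm{TV}\le1/2$, and (1) gives

$$M_q(G)\ge\frac{a^4}{16}\log\Big(1+\frac\ell{8a^4}\Big).$$

If $a=q-1$, this is the claim. Otherwise $a^4\ge\ell^2/64\ge\ell/32$, so the right side is at least $c\,d$. This suffices because $d\ge q^4\log(1+d/q^4)$. ∎

**Proof of Theorem 5.5.** In the trivial cases with $\ell\le1$, take all clients benign. In every other case we have two finitely supported priors that satisfy (7), and whose data laws have $\mathrm{TV}\le1/2$.

**Sufficiency.** Attach $L$ new clients to each coordinate $k$, each observing only $k$. This changes neither $R$ nor $d$. Independently for each $k$, make a uniformly random one of them benign, and give the others the bias $-\theta_k$. By (7), this value is already one of the biases, so the attack remains in $\mathcal B_q$. Every coordinate now has a benign observer.

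The new clients see pure noise, except for the chosen one at each coordinate. Given the original $(\theta,b)$, their data are independent of the original data. By (2), their law has, relative to pure noise,

$$1+\chi^2=\prod_k\Big(1+\frac{e^{\theta_k^2}-1}L\Big). \tag{9}$$

For large $L$, this law is within $1/8$ of pure noise in total variation, uniformly over both supports. The enlarged data laws therefore have $\mathrm{TV}\le3/4$, and (1) loses a factor of two.

**Relaxed Connectivity and Joint Learning.** Use the complete communication graph. Add a coordinate $0$ to every $\mathcal K^j$. With each sample of feature $e_k$, give the client an independent sample of feature $e_k+e_0$. All three assumptions now hold.

Set $\theta_0=0$ under both priors. The data are then equivalent to $2t$ rounds of the one-hot design. Applying the constructions at time $2t$ loses another factor of two.

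**Random features.** Keeping one uniformly random sample from each client's batch in each round simulates independent uniform features. The lower bounds therefore apply to that design as well.

**Size for $q=2$.** In the chain construction we have $a=1$, $|\theta_k|\le\varepsilon$ and $e^{\varepsilon^2}-1\le\ell/4$. There are $\ell+1$ original coordinates. Taking $L=20\ell^2$ in (9) gives $\chi^2\le e^{1/40}-1<1/16$, as required.

The resulting network has $O(\ell^3)$ clients and minimax error at least $c\,\sigma^2\log\ell/t$. For large $N$, take $\ell$ of order $N^{1/3}$. For bounded $N$, a single benign client gives the claim. ∎
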